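\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{How the query complexity of heavy hitter estimation depends on the support size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sarmasarkar, Reddy and Karamchandani studied how many oracle queries are needed to find, with error probability $\delta$, the elements of a distribution on $k$ points whose probability exceeds a threshold $\gamma$. Their estimators and upper bounds depend on $k$, their lower bounds do not, and they asked whether the dependence is fundamental. We answer this question. For direct queries, with $\gamma\le1/2$ and at least one element below the threshold, we determine the optimal expected query complexity instance by instance. For $\delta\le1/10$ we do the same for the number of queries that suffices with probability $1-\delta$. The bounds have matching leading constants, and their additive error is independent of $k$ and $\delta$. In both formulas $k$ is replaced by the rank of an element, counted outward from the threshold. Our estimator does not know $k$, and its confidence intervals carry no union bound over the support. The lower bounds hold even when $k$ is known. For pairwise queries we prove a rank-dependent lower bound, which shows that the earlier upper bound, including its factor $\log k$, is of the right order on a family of nearly uniform distributions.
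\end{abstract}

\section{INTRODUCTION}
The heavy hitters of a distribution on $\{1,\dots,k\}$ are the elements with probability above a threshold $\gamma$. Sarmasarkar, Reddy and Karamchandani \cite{SRK} posed the task of identifying them sequentially, with error probability at most $\delta$, through an oracle that holds i.i.d.\ samples. A \emph{direct} query reveals the value of a sample. A \emph{pairwise} query reveals whether two samples are equal, which models the search for the large clusters of a population. Even for direct queries, the bounds of \cite{SRK} differ in two ways. The upper bound contains $\log(k/\delta)$ where the lower bound contains $\log(1/\delta)$, and it uses Chernoff information where the lower bound uses Kullback--Leibler (KL) divergence. The remark closing \cite[Section III]{SRK} asks whether the dependence on $k$ is fundamental or can be removed by a better algorithm.

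For a concrete case, let $\gamma=1/k$ and $\delta\le 1/10$. Give half of the elements probability $(1+\eps)/k$ and the other half $(1-\eps)/k$, where $\eps$ is small and fixed. The results of \cite{SRK} place the cost of direct queries between the orders $k\eps^{-2}\log(1/\delta)$ and $k\eps^{-2}\log(k/(\delta\eps))$. Our results show that, as $k\to\infty$, the optimal expected cost is
\[
(1+O(\eps)+o(1))\,(1-\delta)\,\frac{2k}{\eps^2}\Big(\sqrt{\log k}+\sqrt{\log(1/\delta)}\Big)^2 .
\]
With pairwise queries it is of order $k^2\eps^{-2}\log(k/\delta)$, while the lower bound of \cite{SRK} for that model has order $k\eps^{-2}\log(1/\delta)$.

The paper has three contributions. The first two concern direct queries and thresholds $\gamma\le1/2$.
\begin{enumerate}
\item An estimator that stops only when \emph{every} confidence interval excludes $\gamma$ needs no correction for the number of intervals. Neither $\log k$ nor $\log(1/\gamma)$ has to be added to the confidence level (Lemma~\ref{lem:fixed}).
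\item If some element lies below the threshold, an explicit formula gives the optimal expected query complexity, including the leading constant, up to an additive term independent of $k$ and $\delta$. A second formula does the same for the $(1-\delta)$-quantile when $\delta\le1/10$ (Theorems~\ref{thm:ub} and~\ref{thm:lb}, Remark~\ref{rem:quit}). The element that is $r$-th closest to the threshold on its side is charged $\log r$. As $\delta\to0$, the first formula reduces to KL divergence and the second to Chernoff information.
\item For pairwise queries and $\delta\le1/10$, we prove a lower bound that is a sum over ranks $j$ with weights $\log(j/\delta)$ (Theorem~\ref{thm:pair}). It applies to arbitrary adaptive comparisons. It is tight in the example above, but we do not claim that it is tight on every instance.
\end{enumerate}

\subsection{Related Work}
Exact constants in sequential identification are well understood when the instance is fixed and $\delta\to0$ \cite{Chernoff,GK}. See \cite{Shah,Jain} for the neighbouring problem of mode estimation. That limit hides any additive $\log k$. For bandits at moderate confidence, logarithms of the number of arms are known to be necessary in top-set selection, up to constant factors \cite{SJR,CLQ}. In sparse recovery from independent streams with two known laws, Malloy and Nowak \cite{MN} showed that fixed-size sampling pays the logarithm of the dimension divided by a reversed KL divergence. The same divergence appears at one end of our formula. Logarithms of ranks also govern $\ell_\infty$ estimation of product measures \cite{CK}. Sequential $\ell_\infty$ learning of a distribution is treated in \cite{NRTT}, up to a logarithmic factor.

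Sequential multiple tests that stop when all streams are decided were studied in \cite{DB,SF}, where the analytic thresholds include a Bonferroni term. For a fixed sample size, requiring all tests to be significant can make such a correction unnecessary. This is the intersection--union principle \cite{Berger}, and related results control directional errors for independent statistics \cite{Shaffer,Finner}. The Poisson step of Lemma~\ref{lem:fixed} is an instance of that idea. Our addition is to carry it to multinomial counts with KL intervals, and to show that the resulting sequential rule has the optimal leading constant.

The closest work is \cite{SRK}. We keep its model and its stopping condition, whose intervals come from \cite{KK}, and change the confidence levels and the times at which the condition is checked. Our complexity measure is built from the classical trade-off between the two error exponents of a binary test \cite{Hoeffding}. The lower bounds use change of measure \cite{KCG} and a truncated second moment argument of the kind used in sparse detection \cite{IS}.

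\section{PROBLEM FORMULATION}
Let $X_1,X_2,\dots$ be i.i.d.\ samples from $\cP=(p_1,\dots,p_k)$, where zero probabilities are allowed. Fix $0<\gamma\le1/2$ and $0<\delta<1$, and let $S=\{i:p_i>\gamma\}$. We use the two noiseless oracles of \cite{SRK}.
\begin{itemize}
\item \emph{QM1.} A query $u$ returns $X_u$. The estimator outputs a set $\widehat S$ and is correct if $\widehat S=S$. We may assume that it reads the samples in order.
\item \emph{QM2.} A query $(u,v)$ with $u\ne v$ tells whether $X_u=X_v$. The estimator outputs a set of sample indices, and is correct if their values are distinct and form $S$. An estimator that outputs bins of samples fits this convention by choosing one index per bin.
\end{itemize}
Estimators may be adaptive and randomized. An estimator is \emph{$\delta$-true} if it stops and is correct with probability at least $1-\delta$ for every distribution on $\{1,\dots,k\}$ with no probability equal to $\gamma$. Its number of queries is denoted by $Q$.

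In statements about query complexity we assume, as in \cite{SRK}, that
\[
p_1\ge\dots\ge p_m>\gamma>p_{m+1}\ge\dots\ge p_k,\qquad 0\le m<k .
\]
Elements $i\le m$ are \emph{heavy} and the others are \emph{light}. We exclude $m=k$ because there an estimator that knows $k$ need not rule out unseen elements. The \emph{rank} of element $i$ and the \emph{relative gap} of $\cP$ are
\[
r_i=\begin{cases}m+1-i,& i\le m,\\ i-m,& i>m,\end{cases}
\qquad\qquad \eps=\min_i\frac{|p_i-\gamma|}{\gamma}\in(0,1].
\]
Logarithms are natural, and $L=\log(1/\delta)$. We write $d(x\|q)$ for the KL divergence and $d^*(x,q)$ for the Chernoff information between Bernoulli laws. The symbol $C_\eta$ denotes a constant that depends only on $\eta$.

\section{QM1 THRESHOLD ESTIMATOR}
\subsection{Algorithm}
Let $N_i$ be the number of occurrences of $i$ among the first $t$ samples. Element $i$ is \emph{decided at level $\beta$} if $t\,d(N_i/t\,\|\,\gamma)\ge\beta$. It is then declared heavy if $N_i/t>\gamma$, and light otherwise. All unseen elements are decided once $t\,d(0\|\gamma)\ge\beta$, so the following algorithm does not need to know $k$.

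\begin{algorithm}[h]
\For{$s=1,2,\dots$}{
 Set $t=\lceil e^{\sqrt s}/\gamma\rceil$, $\ a_s=\log(50s^2/\delta)$ and $\beta_s=a_s+\log a_s$\;
 Query samples until $t$ have been seen in total\;
 \If{$t\,d(0\|\gamma)\ge\beta_s$ and every element seen is decided at level $\beta_s$}{
  Stop and output $\{i:N_i/t>\gamma\}$\;}
}
\caption{Estimator for QM1 with unknown support size}\label{alg}
\end{algorithm}

A union bound would require $\beta\approx\log(k/\delta)$, or $\log(1/(\gamma\delta))$ with a little more care. At the levels used here, many elements may be wrongly decided at a given time. The next lemma says that in that case some element is very likely to be undecided, so the algorithm does not stop.

\begin{lemma}\label{lem:fixed}
Let $\gamma\le1/2$, $\beta\ge5$ and $t\,d(0\|\gamma)\ge\beta$. For every $k$ and every $\cP$ with no probability equal to $\gamma$, after $t$ samples
\[
\PP(\text{all elements are decided at level $\beta$, and at least one wrongly})\le3\beta e^{-\beta}.
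\]
\end{lemma}

\begin{lemma}\label{lem:true}
For $\gamma\le1/2$, Algorithm~\ref{alg} is $\delta$-true under QM1 for every $k$.
\end{lemma}

\subsection{Query Complexity Analysis}
For $p\ne\gamma$ and $a,b\ge0$, define
\[
T(p;a,b)=\inf_x\ \max\Big\{\frac{a}{d(x\|\gamma)},\ \frac{b}{d(x\|p)}\Big\},
\]
where $x$ ranges strictly between $p$ and $\gamma$, and $b/\infty=0$. This is the sample size at which the Chernoff bounds for testing $\gamma$ against $p$ reach $e^{-a}$ and $e^{-b}$. For $0<p<1$, three special cases are
\begin{equation}\label{eq:three}
T(p;a,0)=\frac a{d(p\|\gamma)},\qquad T(p;a,a)=\frac a{d^*(p,\gamma)},\qquad T(p;0,b)=\frac b{d(\gamma\|p)}.
\end{equation}
Our two complexity measures are
\[
H_\alpha=\max_{1\le i\le k}\ T\Big(p_i;\ \log\frac1\delta,\ \log\frac{r_i}{\alpha}\Big),\qquad \alpha\in\{1,\delta\}.
\]

\begin{theorem}\label{thm:ub}
Let $\gamma\le1/2$, $m<k$ and $\eta>0$. Under QM1, Algorithm~\ref{alg} satisfies
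\[
\EE[Q]\le(1+\eta)H_1+C_\eta\frac{\log\log(10/\eps)}{\eps^2\gamma},
\]
and, with probability at least $1-\delta$,
\[
Q\le(1+\eta)H_\delta+C_\eta\frac{\log\log(10/\eps)}{\eps^2\gamma}.
\]
\end{theorem}

The proof gives element $i$ a probability of about $(\alpha/r_i)^{1+\eta}$ of being late. The sum of these probabilities is bounded independently of $k$. The next theorem shows that the ranks cannot be avoided, even by an estimator that knows $k$ and is tuned to be fast on $\cP$.

\begin{theorem}\label{thm:lb}
Let $\gamma\le1/2$, $m<k$ and $\eta>0$. Every $\delta$-true estimator under QM1 satisfies
\[
\EE[Q]\ge(1-\delta-\eta)H_1-\frac{C_\eta}{\eps^2\gamma}.
\]
If moreover $\delta\le1/10$, then every $\tau$ with $\PP(Q\le\tau)\ge1-\delta$ satisfies
\[
\tau\ge(1-\eta)H_\delta-\frac{C_\eta}{\eps^2\gamma}.
\]
\end{theorem}

The lower bound of \cite{SRK} moves one specified element across the threshold. We move an element chosen at random from the $r$ closest on one side, so that the change is hidden among the fluctuations of the others.

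For fixed $\cP$ and $\delta\to0$, we have $H_1\sim L/\min_i d(p_i\|\gamma)$ and $H_\delta\sim L/\min_i d^*(p_i,\gamma)$ by \eqref{eq:three}. The lower bound of \cite{SRK} concerns the expectation, and its upper bound concerns the $(1-\delta)$-quantile. Each therefore has the right divergence for its own criterion. When $\log r_i$ dominates $L$, the relevant quantity is a third one, $d(\gamma\|p_i)$.

\begin{remark}\label{rem:quit}
The factor $1-\delta$ in Theorem~\ref{thm:lb} is attained. Stop at once with probability $(1-\eta)\delta$, and otherwise run Algorithm~\ref{alg} with error parameter $\eta\delta$. This estimator is $\delta$-true. Its levels $\beta_s$ are larger by at most $2\log(1/\eta)$, which affects only $C_\eta$ in the proof of Theorem~\ref{thm:ub}. Thus the optimal expected complexity is $(1-\delta)H_1$, up to $O(\eta)H_1$ and the additive term.
\end{remark}

\begin{remark}
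The iterated logarithm cannot be deleted from Theorem~\ref{thm:ub}. For $k=2$, $\gamma=1/2$ and fixed $\delta<1/2$, Farrell's theorem \cite{Farrell} gives $\limsup_{\eps\to0}\eps^2\EE[Q]/\log\log(1/\eps)>0$ for every $\delta$-true estimator.
\end{remark}

\section{QM2 LOWER BOUND}
Algorithm~\ref{alg} uses only the sizes of the groups of equal samples. It can therefore be run under QM2 with at most $k$ queries per sample. To bound the cost from below, we pair the heavy element of rank $j$ with the light element of rank $j$.

\begin{theorem}\label{thm:pair}
Let $\delta\le1/10$, and let $1\le n\le\min\{m,k-m\}$ satisfy $p_{m+n}>0$. For $j\le n$ put
\[
\theta_j=\frac{p_{m+1-j}}{p_{m+1-j}+p_{m+j}},\qquad \kappa_j=d(\theta_j\|1-\theta_j).
\]
Every estimator under QM2 that is correct on $\cP$ with probability at least $1-\delta$ satisfies
\[
\EE[Q]\ge\frac1{32p_1}\sum_{j=1}^n\Big(\frac{\log(j/\delta)}{\kappa_j}-2\Big).
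\]
\end{theorem}

The estimator may know $\cP$ here, since it must still find samples that represent the heavy elements. It learns which member of a pair is heavy only from comparisons within that pair. We show that bringing a new sample into such a comparison costs $\Omega(1/p_1)$ queries on average. The terms $\log j$ arise because the pairs share one error budget.

\section{EXAMPLES}
Let $\delta\le1/10$ and $\eps\le1/2$. The calculations use \eqref{eq:int}--\eqref{eq:small} below.

\emph{(a) Many elements near the threshold.} Let $k$ be even and $\gamma=1/k$, with $k/2$ elements at each of the values $(1\pm\eps)\gamma$. Between these values, $d(x\|q)=(1+O(\eps))(x-q)^2/(2\gamma(1-\gamma))$. Hence
\[
H_\alpha=(1+O(\eps))\,\frac{2(k-1)}{\eps^2}\bigg(\sqrt{\log\frac1\delta}+\sqrt{\log\frac k{2\alpha}}\bigg)^2 .
\]
The additive terms in Theorems~\ref{thm:ub} and~\ref{thm:lb} are negligible when $\log\log(10/\eps)=o(\log(k/\delta))$. This gives the formula in the introduction.

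Under QM2 we have $\kappa_j=\eps\log\frac{1+\eps}{1-\eps}\le2.2\eps^2$, so $\log(j/\delta)/\kappa_j\ge4$. Theorem~\ref{thm:pair} with $n=k/2$ gives
\[
\EE[Q]=\Omega\big(k^2\eps^{-2}\log(k/\delta)\big).
\]
For $\eps\ge1/k$, this order is attained by Algorithm~\ref{alg} with at most $k$ queries per sample. It is also the order of the high-probability bound in \cite[Theorem 3]{SRK}. For $\delta\le1/30$, that bound cannot be lowered by more than a constant factor: stop an estimator at its bound, which fails with probability at most $2\delta$, and apply Theorem~\ref{thm:pair} with error $3\delta$.

\emph{(b) One element near the threshold.} Let $p_1=(1+\eps)\gamma$, let all other probabilities be at most $\gamma/2$, and suppose that $\eps^2\log(1/\gamma)\le1$. A light element with $p_i>0$ has $r_i\le1/p_i$. At $x=3\gamma/4$,
\[
d(x\|\gamma)\ge\frac\gamma{32},\qquad d(x\|p_i)\ge\frac\gamma{24}+\frac\gamma4\log\frac{\gamma}{2p_i}.
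\]
The light elements thus contribute $O(\gamma^{-1}\log(1/(\gamma\delta)))$ to $H_\delta$, and $H_\delta=O(L/(\eps^2\gamma))$. Algorithm~\ref{alg} uses $O\big((L+\log\log(10/\eps))/(\eps^2\gamma)\big)$ direct queries with probability $1-\delta$, whatever $k$ is. The bound of \cite[Theorem 1]{SRK} has $\log(k/(\delta\eps\gamma))$ in the numerator.

\section{PROOFS}
\subsection{Bounds on the divergence}
Let $d_P(x\|q)=x\log(x/q)-x+q$ be the Poisson rate function. Taylor's formula gives
\begin{equation}\label{eq:int}
d(x\|q)=\int_q^x\frac{x-s}{s(1-s)}\,ds,\qquad d_P(x\|q)=\int_q^x\frac{x-s}{s}\,ds .
\end{equation}
These formulas and the $\chi^2$ bound on KL divergence yield
\begin{gather}
\frac{(x-q)^2}{2\max\{x,q\}}\le d(x\|q)\le\frac{(x-q)^2}{q(1-q)},\label{eq:quad}\\
(1-\max\{x,q\})\,d(x\|q)\le d_P(x\|q)\le d(x\|q).\label{eq:poi}
\end{gather}
Integrating $\partial_p\,d(x\|p)=-(x-p)/(p(1-p))$ gives
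\begin{equation}\label{eq:small}
d(x\|p)\ge d(x\|q)+(x-q)\log(q/p)\qquad(0<p\le q<x).
\end{equation}
Since $\eps\le1$, we also have
\begin{equation}\label{eq:gap}
\frac{(p_i-\gamma)^2}{\max\{p_i,\gamma\}}\ge\frac{\eps^2\gamma}2\qquad\text{for every }i.
\end{equation}
The next lemma lets us perturb a point with a loss that is uniform in all parameters. It follows from a reverse convexity inequality of a known type, whose proof we include.

\begin{lemma}\label{lem:shift}
For each $\eta\in(0,1)$ there is $z\in(0,1/4)$ with the following properties.
\begin{enumerate}
\item[(i)] If $x,y\in[0,1]$ lie strictly on the same side of $q$ and $|x-q|\ge(1-2z)|y-q|$, then $d(x\|q)\ge(1-\eta/2)\,d(y\|q)$.
\item[(ii)] If $x$ lies between $p_i$ and $\gamma$, $q\in\{p_i,\gamma\}$ and $|x-q|\ge z|p_i-\gamma|$, then $d(x\|q)\ge z^2\eps^2\gamma/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (ii) holds for every $z$, by \eqref{eq:quad} and \eqref{eq:gap}. Part (i) is trivial for $q\in\{0,1\}$, so let $0<q<1$. Put $s_v=q+v(y-q)$ and $V(v)=s_v(1-s_v)$. For $\lambda\in(0,1)$, \eqref{eq:int} gives
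\[
d(s_\lambda\|q)=\int_0^1\frac{(\lambda-v)_+}{1-v}\cdot\frac{(1-v)(y-q)^2}{V(v)}\,dv .
\]
The first factor is nonincreasing in $v$. So is the second, because $V$ is concave and $V(1)\ge0$. By Chebyshev's integral inequality,
\[
d(s_\lambda\|q)\ge\big(\lambda+(1-\lambda)\log(1-\lambda)\big)\,d(y\|q).
\]
The coefficient tends to $1$ as $\lambda\to1$. Take $\lambda=1-2z$ with $z$ small, and note that $d(x\|q)\ge d(s_\lambda\|q)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fixed}}
Since $d(1\|\gamma)\ge d(0\|\gamma)\ge\beta/t$, there are points $0\le l<\gamma<u\le1$ with $t\,d(l\|\gamma)=t\,d(u\|\gamma)=\beta$. An element is declared light if $N_i\le tl$, and heavy if $N_i\ge tu$. By the Chernoff bound, any one element is wrongly decided with probability at most $e^{-\beta}$.

\emph{Case 1: $\gamma\ge1/(3\beta)$.} By \eqref{eq:quad}, $\beta\le2t(u-\gamma)^2/\gamma$ and $\beta\le t\,d(0\|\gamma)\le2t\gamma$. Multiplying these gives $t(u-\gamma)\ge\beta/2\ge1$. By \eqref{eq:small}, a light element is therefore wrongly decided with probability at most
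\[
e^{-t\,d(u\|p_i)}\le(p_i/\gamma)\,e^{-\beta}.
\]
The bound $(p_i/\gamma)e^{-\beta}$ also holds for heavy elements, since $p_i>\gamma$. Summing over $i$ gives $e^{-\beta}/\gamma\le3\beta e^{-\beta}$.

\emph{Case 2: $\gamma<1/(3\beta)$.} Now $\gamma<1/15$, so by \eqref{eq:poi} and \eqref{eq:quad},
\[
d(3\gamma\|\gamma)\ge(3\log3-2)\gamma>\frac\gamma{1-\gamma}\ge d(0\|\gamma).
\]
Hence $u\le3\gamma<1/\beta$. Let $Y$ be Poisson with mean $t\gamma$. The Poisson Chernoff bound and \eqref{eq:poi} show that $\PP(Y\le tl)$ and $\PP(Y\ge tu)$ are both at most $e^{-(1-u)\beta}\le\rho$, where $\rho=e^{1-\beta}$.

For a set $G$ of elements, let $W_G$ be the event that all elements of $G$ are decided and at least one of them wrongly. We first bound $\PP(W_G)$ when the counts are independent Poisson variables with means $tp_i$. Call an element \emph{bad} if it is undecided or wrongly decided. Poisson laws conditioned on a fixed interval have monotone likelihood ratio, so they increase stochastically with the mean. For a heavy element this gives
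\[
\PP(i\text{ wrong}\mid i\text{ bad})=\PP(N_i\le tl\mid N_i<tu)\le\PP(Y\le tl\mid Y<tu)\le\frac\rho{1-\rho}.
\]
For a light element with $p_i>0$, the same argument bounds $\PP(N_i\ge tu\mid N_i>tl)$ by $\rho/(1-\rho)$. An element with $p_i=0$ is never bad.

Condition on the set of bad elements of $G$. The event $W_G$ requires this set to be nonempty and all of its members, in particular the first, to be wrong. By independence,
\begin{equation}\label{eq:WG}
\PP_{\rm Poisson}(W_G)\le\rho/(1-\rho),
\end{equation}
regardless of the size of $G$.

Next suppose that $G$ has total probability $\mu\in(0,1/2]$. Given their sum, the counts in $G$ have the same law in the multinomial and Poisson models. The ratio of the probabilities that this sum equals $h\le t$ in the two models has logarithm
\[
t\mu+t\log(1-\mu)+\sum_{j=0}^{h-1}f(j),\qquad f(v)=\log\frac{1-v/t}{1-\mu}.
\]
The function $f$ is decreasing and vanishes at $t\mu$. Thus
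\[
\sum_{j=0}^{h-1}f(j)\le f(0)+\int_0^{t\mu}f(v)\,dv=-\log(1-\mu)-t\mu-t\log(1-\mu).
\]
The ratio is therefore at most $1/(1-\mu)\le2$. By \eqref{eq:WG}, $\PP(W_G)\le2\rho/(1-\rho)$ in the multinomial model. This also holds trivially if $\mu=0$.

Finally, split $\{1,\dots,k\}$ into the longest initial segment of probability at most $1/2$, the next element, and the remainder. The remainder has probability below $1/2$. The event in the lemma implies $W_G$ for one of these three parts, so its probability is at most
\[
e^{-\beta}+\frac{4e^{1-\beta}}{1-e^{-4}}\le13e^{-\beta}\le3\beta e^{-\beta}.
\]
This proves the lemma.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:true}}
We have $5\le\beta_s\le2a_s$. By Lemma~\ref{lem:fixed}, the probability of stopping with a wrong output is at most
\[
\sum_{s\ge1}3\beta_se^{-\beta_s}\le\sum_{s\ge1}6e^{-a_s}=\frac{6\delta}{50}\sum_{s\ge1}\frac1{s^2}<\delta .
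\]
Almost surely $N_i/t\to p_i\ne\gamma$ for every $i$, while $\beta_s/t\to0$. So the algorithm stops almost surely.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ub}}
Assume $\eta<1$, take $z$ from Lemma~\ref{lem:shift}, and fix $\alpha\in\{1,\delta\}$. Write $H=H_\alpha$, $b_i=\log(r_i/\alpha)$ and $\Lambda=\log\log(10/\eps)\ge0.8$. For each $i$, choose $y_i$ strictly between $p_i$ and $\gamma$ such that
\[
d(y_i\|\gamma)\ge\frac L{(1+\eta)H},\qquad d(y_i\|p_i)\ge\frac{b_i}{(1+\eta)H}.
\]
Put $x_i=(1-2z)y_i+z(p_i+\gamma)$. For $q\in\{p_i,\gamma\}$ we have $|x_i-q|=(1-2z)|y_i-q|+z|p_i-\gamma|$, so both parts of Lemma~\ref{lem:shift} apply. Since $1-\eta/2\ge1/(1+\eta)$,
\[
d(x_i\|\gamma)\ge\max\Big\{\frac L{(1+\eta)^2H},\frac{z^2\eps^2\gamma}4\Big\},\qquad
d(x_i\|p_i)\ge\max\Big\{\frac{b_i}{(1+\eta)^2H},\frac{z^2\eps^2\gamma}4\Big\}.
\]
Let $t^*=(1+\eta)^4H+C\Lambda/(\eps^2\gamma)$, where $C$ is large in terms of $\eta$. For $t\ge t^*$ put $v=\eps^2\gamma t\ge C\Lambda$ and $c=\eta z^2/8$. Splitting $t$ into $t/(1+\eta)$ and a remainder of at least $\eta t/2$, we obtain
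\begin{equation}\label{eq:margin}
t\,d(x_i\|\gamma)\ge(1+\eta)L+cv,\qquad t\,d(x_i\|p_i)\ge(1+\eta)b_i+cv .
\end{equation}

Suppose that $t\ge t^*$ is the sample size in round $s$. Then
\[
\sqrt s\le\log(\gamma t)=\log v+2\log(1/\eps)\le2v\log(10/\eps).
\]
Together with $\log a_s\le\eta a_s+\log(1/\eta)$, this gives
\[
\beta_s\le(1+\eta)L+2\log50+\log(1/\eta)+8\Lambda+8\log(2v)\le(1+\eta)L+cv ,
\]
where the last step holds for large $C$. By \eqref{eq:margin}, element $i$ is decided unless $N_i/t$ falls on the same side of $x_i$ as $\gamma$. Also $t\,d(0\|\gamma)\ge t\,d(x_{m+1}\|\gamma)\ge\beta_s$. Each rank occurs at most twice, so the Chernoff bound and \eqref{eq:margin} give
\[
\PP(Q>t)\le\sum_i e^{-t\,d(x_i\|p_i)}\le K\alpha e^{-cv},\qquad K=2\sum_{r\ge1}r^{-1-\eta}.
\]

The ratio of consecutive sample sizes tends to $1$ as $s\to\infty$, uniformly in $\gamma$. Since $\gamma t^*\ge0.8C$, for large $C$ every interval $[t,(1+\eta)t]$ with $t\ge t^*$ contains the sample size of some round. Therefore
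\[
\PP\big(Q>(1+\eta)t\big)\le K\alpha\,e^{-c\eps^2\gamma t}\qquad\text{for all real }t\ge t^*.
\]
For $\alpha=\delta$ and $t=t^*$, the right side is at most $\delta$ when $C$ is large. For $\alpha=1$, integration gives $\EE[Q]\le(1+\eta)\big(t^*+K/(c\eps^2\gamma)\big)$. Both claims follow with $(1+\eta)^5$ in place of $1+\eta$, and it remains to rescale $\eta$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lb}}
Assume $\eta\le1/10$ and take $z$ from Lemma~\ref{lem:shift}. If $0<p<1$ and $b>0$, the two terms defining $T=T(p;L,b)$ are equal at a unique point $x$ between $p$ and $\gamma$, and there
\begin{equation}\label{eq:balance}
T\,d(x\|\gamma)=L,\qquad T\,d(x\|p)=b .
\end{equation}
We call $x$ the \emph{balance point}. If $b=0$ or $p\in\{0,1\}$, we set $x=p$, and the first equality still holds. We begin with a lemma about a single count.

\begin{lemma}\label{lem:trunc}
There is a constant $C$, depending only on $\eta$, such that the following holds. Let $p$ be one of the $p_i$, let $T=T(p;L,b)$, and suppose that the balance point satisfies $|x-p|\ge z|p-\gamma|$. Let $t$ be an integer with $C/(\eps^2\gamma)\le t\le(1-\eta)T$. Let $N\sim\mathrm{Bin}(t,p)$ and
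\[
\ell=\Big(\frac\gamma p\Big)^{N}\Big(\frac{1-\gamma}{1-p}\Big)^{t-N}.
\]
Then there is $M>0$ such that $w=\EE\min\{\ell,M\}$ satisfies
\[
w\ge w_0:=\min\{\delta/\eta,\ 1-\eta\}\qquad\text{and}\qquad M/w\le\eta^3e^b .
\]
\end{lemma}
\begin{proof}
Let $\Delta=|p-\gamma|$, and let $B_q$ be the mass function of $\mathrm{Bin}(t,q)$. Then $w=\sum_h\min\{B_\gamma(h),MB_p(h)\}$, and
\begin{equation}\label{eq:ratio}
B_q(h)/B_{q'}(h)=\exp\big(t\,d(h/t\|q')-t\,d(h/t\|q)\big).
\end{equation}
Set $\xi=x$ if $|x-\gamma|\ge z\Delta$, and $\xi=\gamma$ otherwise. Let $I$ be the set of $h\in\{0,\dots,t\}$ with $|h/t-\xi|\le z^2\Delta$. By Chebyshev's inequality and \eqref{eq:gap}, for large $C$,
\[
B_\xi(I)\ge1-\frac{\xi}{tz^4\Delta^2}\ge1-\frac2{z^4C}\ge1-\eta .
\]
For either choice of $\xi$ and every $h\in I$, the point $h/t$ lies on the same side of $p$ as $x$, and $|x-p|\ge(1-2z)|h/t-p|$. Lemma~\ref{lem:shift}(i) and \eqref{eq:balance} then give
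\begin{equation}\label{eq:onI}
t\,d(h/t\|p)\le\frac{1-\eta}{1-\eta/2}\,b\le(1-\eta/2)\,b\qquad(h\in I).
\end{equation}
By Lemma~\ref{lem:shift}(ii), $b=T\,d(x\|p)\ge Cz^2/4$, which is as large as we wish.

\emph{Case 1: $\xi=x$.} The same arguments apply with $\gamma$ in place of $p$. They give $t\,d(h/t\|\gamma)\le(1-\eta/2)L$ on $I$, and $L\ge Cz^2/4$. Take $M=\delta e^{(1-\eta/4)b}$. By \eqref{eq:ratio} with $q'=\xi$, and by \eqref{eq:onI},
\[
w\ge B_\xi(I)\min\big\{e^{-(1-\eta/2)L},\,Me^{-(1-\eta/2)b}\big\}\ge(1-\eta)\,\delta\min\big\{e^{\eta L/2},e^{\eta b/4}\big\}.
\]
For large $C$ this is at least $\delta/\eta$, and then $M/w\le e^{(1-\eta/4)b}\le\eta^3e^b$.

\emph{Case 2: $\xi=\gamma$.} Take $M=e^{(1-\eta/2)b}$. By \eqref{eq:ratio} and \eqref{eq:onI}, $B_\gamma\le MB_p$ on $I$. Hence $w\ge B_\gamma(I)\ge1-\eta$, and $M/w\le2e^{(1-\eta/2)b}\le\eta^3e^b$ for large $C$.
\end{proof}

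We use two published facts. First, every $\delta$-true estimator under QM1 satisfies
\begin{equation}\label{eq:SRK}
\EE[Q]\ge\frac{L-\log2.4}{d(p_j\|\gamma)}\qquad\text{for every }j.
\end{equation}
This is \cite[Theorem 2]{SRK} for the elements of rank one, and it follows for the others by monotonicity. Second, multinomial counts are negatively associated \cite{JP}. In particular, $\mathrm{Cov}(f(N_i),g(N_j))\le0$ if $i\ne j$ and $f,g$ are both nondecreasing or both nonincreasing.

\begin{proof}[Proof of the theorem]
Take $\alpha=1$ for the first claim and $\alpha=\delta$ for the second. Let $i$ attain the maximum in $H=H_\alpha$, and put $r=r_i$ and $b=\log(r/\alpha)$. Let $G$ consist of the $r$ elements of rank at most $r$ on the same side of $\gamma$ as $i$. Moving $p$ toward $\gamma$ can only increase $T(p;L,b)$, so
\[
T_j:=T(p_j;L,b)\ge H\qquad(j\in G).
\]
Let $x_j$ be the corresponding balance points.

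\emph{Alternative distributions.} For $j\in G$, let $\cP^j$ give element $j$ probability $\gamma$ and rescale the other probabilities proportionally. If $p_j=1$, put the remaining mass on any one other element. Then $D(\cP\|\cP^j)=d(p_j\|\gamma)$. For an integer $t\ge0$, define
\[
E_j=\big\{Q\le t,\ G\cap(\widehat S\,\triangle\,S)\ne\{j\}\big\},\qquad A=\{Q\le t,\ \widehat S=S\},
\]
where $S$ is the heavy set of $\cP$. Note that $A\subseteq E_j$.

Suppose that the probability of $j$ is moved slightly past $\gamma$, avoiding the finitely many values at which another probability equals $\gamma$. The other elements of $G$ do not move toward the threshold, so $j$ is the only element of $G$ that changes side. The estimator is then wrong on $E_j$. Since $E_j$ depends only on the first $t$ samples and the estimator's randomness, continuity gives
\begin{equation}\label{eq:alt}
\PP_{\cP^j}(A)\le\PP_{\cP^j}(E_j)\le\delta .
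\end{equation}

\emph{Case 1: $|x_j-p_j|<z|p_j-\gamma|$ for some $j\in G$.} Lemma~\ref{lem:shift}(i) gives
\[
\frac L{d(p_j\|\gamma)}\ge(1-\eta/2)\frac L{d(x_j\|\gamma)}=(1-\eta/2)\,T_j\ge(1-\eta)H .
\]
Also $d(p_j\|\gamma)\ge\eps^2\gamma/4$, by \eqref{eq:quad} and \eqref{eq:gap}. The first claim now follows from \eqref{eq:SRK}. For the second, take $t=\lfloor\tau\rfloor$, so that $\PP(A)\ge1-2\delta$. Data processing and \eqref{eq:alt} give
\[
\tau\,d(p_j\|\gamma)\ge(1-2\delta)L-\log2\ge L-2,
\]
and the second claim follows.

\emph{Case 2: $|x_j-p_j|\ge z|p_j-\gamma|$ for all $j\in G$.} Let $t=\lfloor(1-\eta)H\rfloor$. If $t<C/(\eps^2\gamma)$, with $C$ as in Lemma~\ref{lem:trunc}, both claims are trivial for a suitable $C_\eta$. Otherwise the lemma applies to each $j\in G$ and provides $\ell_j$, $M_j$ and $w_j$. Here $\ell_j$, a function of $N_j$, is exactly the likelihood ratio of $\cP^j$ to $\cP$ on the first $t$ samples. Put
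\[
Z_j=\frac{\min\{\ell_j,M_j\}}{w_j},\qquad \bar Z=\frac1r\sum_{j\in G}Z_j .
\]
Then $\EE Z_j=1$, $0\le Z_j\le\eta^3r/\alpha$ and $\ell_j\ge w_0Z_j$. The $Z_j$ are monotone functions of distinct counts, all in the same direction. Negative association and \eqref{eq:alt} therefore give
\begin{equation}\label{eq:Z}
\mathrm{Var}(\bar Z)\le\frac1{r^2}\sum_{j\in G}\EE Z_j^2\le\frac{\eta^3}\alpha,\qquad
\EE[Z_j\one_{E_j}]\le\frac\delta{w_0}=\max\Big\{\eta,\frac\delta{1-\eta}\Big\}.
\end{equation}

Let $\alpha=1$. On $\{Q\le t\}$, all but at most one of the events $E_j$ occur, and each $Z_j/r$ is at most $\eta^3$. By Chebyshev's inequality, $\PP(\bar Z<1-\eta)\le\eta$. Averaging the second inequality of \eqref{eq:Z} over $j$, we get
\[
\delta+2\eta\ \ge\ \EE\big[\one_{\{Q\le t\}}(\bar Z-\eta^3)_+\big]\ \ge\ (1-2\eta)\big(\PP(Q\le t)-\eta\big).
\]
Thus $\PP(Q\le t)\le\delta+9\eta$, and
\[
\EE[Q]\ge(t+1)\,\PP(Q>t)\ge(1-\delta-10\eta)H .
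\]
Rescaling $\eta$ proves the first claim.

Let $\alpha=\delta\le1/10$. By \eqref{eq:Z}, $\EE[\bar Z\one_A]\le1/9$. The Cauchy--Schwarz inequality gives
\[
(8/9)^2\le\big(\EE[\bar Z\one_{A^c}]\big)^2\le\PP(A^c)\,(1+\eta^3/\delta).
\]
If $\PP(Q\le t)\ge1-\delta$, then $\PP(A^c)\le2\delta$ and the right side is at most $2\delta+2\eta^3<1/4$, a contradiction. Hence $\tau\ge t+1\ge(1-\eta)H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}
We may assume $\EE[Q]<\infty$. Partition the support into \emph{types}: type $j\le n$ is the pair $\{m+1-j,\,m+j\}$, and each remaining element is a type by itself. Every type has probability at most $\mu=2p_1$. Call a sample \emph{matched} if it is ever compared with another sample of its type.

\begin{lemma}\label{lem:match}
The expected number of matched samples is at most $8\mu\,\EE[Q]$.
\end{lemma}
\begin{proof}
Fix the estimator's randomness, and keep an enlarged history as follows. When two queried samples have the same type, \emph{expose} the values of both. Otherwise, record that their types differ. Also expose a sample once it has taken part in $D=\lceil1/(2\mu)\rceil$ queries. This history determines all answers so far, and hence the next query. Every matched sample is exposed.

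A given history occurs exactly when the exposed samples have their recorded values and the recorded inequalities between types hold. Suppose that the next query is $(u,v)$ with $u$ unexposed. Condition on the history and on all samples other than $u$. Then $X_u$ has law $\cP$ conditioned to avoid at most $D-1$ types, whose total probability is at most $1/2$. So $u$ has the type of $v$ with probability at most $2\mu$.

Each such coincidence exposes at most two new samples, so coincidences expose at most $4\mu\,\EE[Q]$ samples in expectation. At most $2Q/D\le4\mu Q$ samples are exposed for taking part in $D$ queries.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $F$ be the event that the output indices have the values $1,\dots,m$, each once. Let $F_j$ be the same event with $m+1-j$ replaced by $m+j$, and put $\delta_j=\PP(F_j)$. The events $F,F_1,\dots,F_n$ are disjoint, so $\sum_j\delta_j\le\delta$. Let $\cP_j$ be $\cP$ with the two probabilities in pair $j$ exchanged. Relabelling the support does not affect the oracle, so $\PP_{\cP_j}(F)=\delta_j$.

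Give an observer the estimator's randomness, the types of all samples, and the values of all samples whose type is not $j$. These data have the same law under $\cP$ and $\cP_j$. Given them, the samples of type $j$ are i.i.d.\ binary variables, with parameter $\theta_j$ under $\cP$ and $1-\theta_j$ under $\cP_j$.

Let $R_j$ be the number of matched samples of type $j$. The observer can run the estimator by reading these $R_j$ values as they are needed. At most one more value determines whether $F$ occurs, because $F$ requires exactly one output index of type $j$. Wald's identity and data processing (see \cite[Lemma 1]{KCG}) give
\[
\kappa_j\,(\EE[R_j]+1)\ge d\big(\PP(F)\,\|\,\delta_j\big)\ge(1-\delta)\log(1/\delta_j)-\log2 .
\]

The weights $\omega_j=1/\kappa_j$ are nonincreasing, since $1/2<\theta_1\le\dots\le\theta_n<1$. Hence their sum $W$ satisfies $W\ge j\omega_j$. By the log-sum inequality,
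\[
\sum_j\omega_j\log\frac1{\delta_j}\ge\sum_j\omega_j\log\frac W{\omega_j\delta}\ge\sum_j\omega_j\log\frac j\delta .
\]
For $\delta\le1/10$ we have $(1-\delta)\log(j/\delta)-\log2\ge\frac12\log(j/\delta)$. Lemma~\ref{lem:match} now gives
\[
16p_1\,\EE[Q]\ge\sum_{j=1}^n\EE[R_j]\ge\sum_{j=1}^n\Big(\frac{\log(j/\delta)}{2\kappa_j}-1\Big),
\]
which is the claimed bound.
\end{proof}

\end{document}
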